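# Sharp Bounds on the Shift Invariance of Max Pooling Feature Maps in Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first layer of a convolutional neural network (CNN) typically applies a subsampled convolution with a Gabor-like filter, followed by max pooling. Leterme, Polisano, Perrier and Alahari bounded the expected effect of an input shift on this operator, under three hypotheses on the image. We remove all three hypotheses and obtain bounds for each individual image. We then determine the worst-case effect of a small shift up to absolute constants, for every pooling size and every frequency subject to aliasing. Let $\varepsilon$ be the product of the bandwidth and the stride, and $q$ the half-size of the pooling grid. For shifts of at most one stride, the worst-case relative error is at least of order $q^{-4}+\varepsilon^{4/5}+q^{1/2}\varepsilon^{3/2}+q\varepsilon^{7/3}$, and typical frequencies attain this order. Hence max pooling cannot match the rate of the complex modulus, whose error is at most $\varepsilon$.

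## 1 Introduction

Subsampling makes CNNs sensitive to small translations of their input (Azulay & Weiss, 2019; Zhang, 2019). Max pooling is commonly credited with reducing this sensitivity. In wavelet analysis the same role is played by the complex modulus, whose stability is well understood. This paper measures how much stability max pooling provides after an oriented band-pass filter, and how far it remains from the modulus.

### 1.1 Motivations and Main Contributions

Consider a filter with frequency $\theta$ and bandwidth $\kappa\le\pi/m$, applied with stride $m$ and followed by max pooling on a $(2q+1)\times(2q+1)$ grid. Let $R(X,u)$ be the relative change of the output when the image $X$ is shifted by $u$. The main theorem of Leterme et al. (2022, Theorem 3) reads
$$
\mathbb E\,R(X,u)\le 2(\gamma_q+\beta)+\alpha,\qquad \beta:=qm\kappa,\qquad \alpha:=\kappa\|u\|_1/2. \tag{1}
$$
Here $\gamma_q$ measures the gaps left on the unit circle by the phases of the grid points. The image is random and subject to three hypotheses. Hypothesis 1 postulates an inequality on the oscillations of the envelope of the filtered image. Hypothesis 2 states that its phase at each point is uniform. Hypothesis 3 states that this phase is independent of any finite family of its moduli.

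We improve (1) in four ways.

1. **No hypothesis on the image is needed.** Every image satisfies $R\le18\gamma_q+7\beta+\alpha$ (Theorem 2).
2. **We find the true order of the worst case** (Theorem 3). When $\beta\le1$, the quantity $\gamma_q+\beta$ must be replaced by $\min_{r\le q}(\gamma_r+rm\kappa)$. For larger grids, further explicit terms appear. The upper and lower bounds match up to absolute constants.
3. **Max pooling is provably less stable than the modulus.** Its best possible rate is $(m\kappa)^{4/5}$, against $m\kappa$ for the modulus. At typical frequencies, this rate holds throughout the range $(m\kappa)^{-1/5}\le q\le(m\kappa)^{-7/5}$, at whose upper end (1) diverges as $m\kappa\to0$ (Corollary 2).
4. **We identify the exact leading term.** Under the hypotheses of (1), the term $2\gamma_q$ can be replaced by a quantity $\Gamma\le\sqrt2\gamma_q$, with the other terms unchanged. For almost every frequency, $R\to\Gamma$ as $\kappa\to0$, uniformly over all images (Theorem 4).

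### 1.2 Related Work

#### 1.2.1 Stability of Complex Moduli

Scattering networks are built on moduli of complex wavelet coefficients (Mallat, 2012; Bruna & Mallat, 2013). Oyallon et al. (2018) relate the translation stability of such moduli to the bandwidth. Waldspurger (2015, pp. 190–191) observed that a continuous local maximum of the real part approximates the modulus. Leterme et al. (2022) carried this idea over to discrete grids, which led to (1). They later used it to replace max pooling by a modulus in trained networks (Leterme et al., 2024).

#### 1.2.2 Invariance Studies in CNNs

Wiatowski & Bölcskei (2018) study invariance as a function of depth, and Cahill et al. (2022) study maxima over group orbits. King et al. (2026) prove Lipschitz bounds for individual max-pooled wavelet coefficients under affine perturbations, in a continuous model. Haider et al. (2025) analyze aliasing in strided linear layers through frame bounds. None of these works describes how a discrete pooling grid interacts with the filter's frequency, and (1) is the best result we know of on that question.

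Three issues therefore remained open:

- whether a bound like (1) holds for a given image;
- whether its dependence on $q$, $\kappa$ and $\theta$ is the right one;
- whether a well-chosen grid can make max pooling as stable as the modulus.

### 1.3 Paper Outline

We keep the setting of Leterme et al. (2022). A *Gabor-like filter* $W\in\mathcal J(\theta,\kappa)$ is an element of $l^2_{\mathbb C}(\mathbb Z^2)$ whose Fourier transform is supported in the square $B_\infty(\theta,\kappa/2)\subset[-\pi,\pi]^2$. Throughout, $m,q\ge1$ are integers and $0<\kappa\le\pi/m$. With $\overline W[n]:=W[-n]$, the $\mathbb R$Max and $\mathbb C$Mod operators act on $X\in l^2_{\mathbb R}(\mathbb Z^2)$ by
$$
U^{\max}X[n]:=\max_{p\in\mathbb Z^2,\ \|p\|_\infty\le q}\operatorname{Re}(X*\overline W)[m(2n+p)],\qquad U^{\rm mod}X[n]:=\bigl|(X*\overline W)[2mn]\bigr|.
$$
By an *image* we mean any such $X$ for which $X*\overline W$ is nonzero and square-summable. For $u\in\mathbb R^2$, the shift $\mathcal T_u$ multiplies $\widehat X(\xi)$ by $e^{-i\langle\xi,u\rangle}$ on $[-\pi,\pi]^2$. We study
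$$
R(X,u):=\|U^{\max}(\mathcal T_uX)-U^{\max}X\|_2\,/\,\|U^{\rm mod}X\|_2 .
$$

Section 2 introduces a pooled version of the modulus and proves its stability. Section 3 compares it with $\mathbb R$Max. Section 4 contains the main theorems, which Section 5 extends to several input channels. Section 6 evaluates the bounds at typical frequencies.

The demodulation step, the comparison with a frozen envelope and the quantity $\gamma_q$ come from Waldspurger (2015) and Leterme et al. (2022). Lemma 2 is an inequality of Plancherel–Pólya type, proved by the method of Gallagher (1967). The pigeonhole argument of Lemma 3(a) and the moment arguments behind Section 6 are standard in Diophantine approximation (see Cassels, 1957).

## 2 Shift Invariance of Pooled $\mathbb C$Mod Outputs

### 2.1 Notations

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We measure lengths in strides, and set
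$$
\omega:=m\theta,\qquad \varepsilon:=m\kappa\le\pi,\qquad v:=u/m,\qquad t:=\langle\theta,u\rangle=\langle\omega,v\rangle .
$$
Thus $\beta=q\varepsilon$ and $\alpha=\varepsilon\|v\|_1/2$. For a function $h$ on $\mathbb R^2$ and $a\in\mathbb R^2$, let
$$
\|h\|_{(a)}^2:=\sum_{x\in a+2\mathbb Z^2}|h(x)|^2,\qquad \|h\|_*:=\sup_a\|h\|_{(a)} .
$$
The norm $\|\cdot\|_*$ is translation invariant. For a compact set $I$, let $[h]_I(x):=\max_{y\in I}|h(x+y)|$.

For a pair $\mathbf r=(r_1,r_2)$ of nonnegative integers, let $P_{\mathbf r}:=\{p\in\mathbb Z^2:|p_1|\le r_1,\ |p_2|\le r_2\}$. A scalar index $r$ stands for $(r,r)$. The pooling grid is $P_q$, and its convex hull is $Q:=[-q,q]^2$. Finally, $\mathcal V$ is the space of functions in $L^2(\mathbb R^2)$ with spectrum in $B_\infty(0,\varepsilon/2)$.

### 2.2 Intuition

The filtered image is a plane wave multiplied by a slowly varying envelope. The term $\beta$ in (1) is the cost of treating this envelope as constant over the grid. However, max pooling tends to select a point near the place where the envelope is largest. A better reference is therefore the maximum of the envelope over the window.

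To find a good phase, max pooling must move away from that place. The resulting loss is linear in the distance if the maximum lies at a corner of the window. It is quadratic in one direction if the maximum lies on a side, and in both directions if it lies inside. These cases produce the terms of our bound.

### 2.3 Continuous Framework

Given an image $X$, let $Y:=X*\overline W$, and let $f(x)$ be the complex conjugate of
$$
\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\widehat Y(\xi)\,e^{im\langle\xi,x\rangle}\,d\xi .
$$
Then $f(n)$ is the conjugate of $Y[mn]$, and $f(x)=e^{i\langle\omega,x\rangle}g(x)$ for an *envelope* $g\in\mathcal V$. Shifting $X$ by $u$ replaces $f$ by $f(\cdot-v)$. With
$$
Mf(x):=\max_{p\in P_q}\operatorname{Re}f(x+p),
$$
we have $U^{\max}X[n]=Mf(2n)$ and $U^{\rm mod}X[n]=|g(2n)|$.

**Lemma 1.** *If $h\in\mathcal V$, then $\|h\|_{(a)}=\|h\|_{L^2}/2$ for every $a$. Moreover,*
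$$
\|\partial_jh\|_*\le\tfrac\varepsilon2\|h\|_*,\qquad \|h(\cdot+y)-h\|_*\le\tfrac\varepsilon2\|y\|_1\|h\|_* .
$$

*Proof.* The identity is Shannon's sampling theorem, since $\varepsilon\le\pi$. The inequalities then follow from Plancherel's formula, as in Leterme et al. (2022, Proposition 1). ∎

Consequently,
$$
R(X,u)=\|Mf(\cdot-v)-Mf\|_{(0)}\,/\,\|g\|_* . \tag{2}
$$
Unless stated otherwise, $g$ now denotes an arbitrary element of $\mathcal V$ with $\|g\|_*=1$, and $f=e^{i\langle\omega,\cdot\rangle}g$.

### 2.4 Shift Invariance of the Pooled Modulus

**Lemma 2.** *Let $h\in\mathcal V$, and let $I$ be a closed axis-parallel rectangle with side lengths $\ell_1,\ell_2\ge0$. Then*
$$
\|[h]_I\|_*^2\le(1+\varepsilon\ell_1/2)(1+\varepsilon\ell_2/2)\,\|h\|_*^2 .
$$

*Proof.* See Appendix A.1. ∎

We define the *pooled modulus* and the *oscillation* by
$$
G:=[g]_Q,\qquad O(x):=\max_{y\in Q}|g(x+y)-g(x)| .
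$$
Note that $|Mf|\le G$ and $0\le G-|f|\le O$.

**Proposition 1.** *We have*
$$
\|G\|_*\le1+\beta,\qquad \|O\|_*\le\beta+\beta^2/2,\qquad \|G(\cdot-v)-G\|_*\le\sqrt{2(1+\beta)}\,\alpha .
$$

*Proof.* See Appendix A.2. ∎

The second inequality will take the place of Hypothesis 1.

## 3 From $\mathbb C$Mod to $\mathbb R$Max

### 3.1 Notations on the Unit Circle

Let $\mu$ be the uniform probability measure on $\mathbb T:=\mathbb R/2\pi\mathbb Z$, and $\|\cdot\|_\mu$ the norm of $L^2(\mu)$. Write $|\psi|_{\mathbb T}$ for the distance from $\psi$ to $2\pi\mathbb Z$, and set $\sigma(\psi):=1-\cos\psi$. The function $\sqrt\sigma$ is subadditive, and $2|\psi|_{\mathbb T}^2/\pi^2\le\sigma(\psi)\le|\psi|_{\mathbb T}^2/2$. Define
$$
d_{\mathbf r}(\phi):=\min_{p\in P_{\mathbf r}}\sigma(\phi+\langle\omega,p\rangle),\qquad \gamma_{\mathbf r}:=\|d_{\mathbf r}\|_\mu,\qquad \gamma^\infty_{\mathbf r}:=\max d_{\mathbf r}.
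$$
These quantities are nonincreasing in $r_1$ and $r_2$. The number $\gamma_q$ is the one in (1), and Leterme et al. (2022, Proposition 6) give a closed formula for it. For an integer $L\ge1$, we also set $D_L:=\{-L,-L+2,\dots,L\}^2$.

**Lemma 3.**

*(a) If $\mu\{d_{\mathbf r}\le\lambda\}>1/2$, then $\gamma_{2\mathbf r}^\infty\le4\lambda$. In particular, $\gamma^\infty_{2\mathbf r}\le8\gamma_{\mathbf r}$.*

*(b) We have $\gamma_{\mathbf r}\ge\frac14(\#P_{\mathbf r})^{-2}$.*

*(c) For every $\phi$, we have $\frac1{\#D_q}\sum_{k\in D_q}d_q(\phi+\langle\omega,k\rangle)^2\le81\gamma_q^2$.*

*Proof.* See Appendix A.3. ∎

We can now define the quantity that governs shift invariance. For $S\subset\{1,2\}$, let
$$
N_S(w):=\sum_{j\notin S}\varepsilon|w_j|+\sum_{j\in S}(\varepsilon w_j)^2,\qquad \Lambda_S:=\min_{\mathbf r\in\{0,\dots,q\}^2}\bigl(\gamma_{\mathbf r}+N_S(\mathbf r)\bigr),
$$
and
$$
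\Lambda:=\Lambda_\emptyset+\sqrt\beta\,\bigl(\Lambda_{\{1\}}+\Lambda_{\{2\}}\bigr)+\beta\,\Lambda_{\{1,2\}} . \tag{3}
$$
The three terms correspond to the corners, the sides and the interior of the window. They depend only on $q$, $\omega$ and $\varepsilon$.

**Lemma 4.** *We have $\varepsilon^{4/(5-|S|)}\lesssim\Lambda_S\le2$ and $\Lambda_\emptyset\gtrsim q^{-4}$. Every minimizer in the definition of $\Lambda_S$ satisfies $\varepsilon r_j\le2$. If $\beta\le1$, then*
$$
\Lambda\asymp\Lambda_\emptyset\asymp\min_{0\le r\le q}(\gamma_r+r\varepsilon). \tag{4}
$$

*Proof.* See Appendix A.4. ∎

### 3.2 Deterministic Framework

The next lemma takes the place of Hypotheses 2 and 3. The plane wave rotates the phase from one output pixel to the next, so summing over pixels already averages over phases.

**Lemma 5.** *Let $\Phi:\mathbb C\to\mathbb R$ be 2-Lipschitz and positively homogeneous of degree one. Set*
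$$
A_L(\phi):=\Bigl(\frac1{\#D_L}\sum_{k\in D_L}\Phi\bigl(e^{i(\phi+\langle\omega,k\rangle)}\bigr)^2\Bigr)^{1/2}.
$$
*Then, for every $a$,*
$$
\min A_L-2L\varepsilon\le\|\Phi\circ f\|_{(a)}\le\max A_L+2L\varepsilon .
$$

*Proof.* See Appendix A.5. ∎

We will apply it to functions built from the 1-Lipschitz map
$$
\Theta(z):=\max_{p\in P_q}\operatorname{Re}\bigl(ze^{i\langle\omega,p\rangle}\bigr)=|z|\bigl(1-d_q(\angle z)\bigr).
$$
Since $|f(x+p)-e^{i\langle\omega,p\rangle}f(x)|=|g(x+p)-g(x)|$, we have
$$
|Mf-\Theta\circ f|\le O. \tag{5}
$$

### 3.3 Quadratic Error between $\mathbb R$Max and $\mathbb C$Mod

**Theorem 1 (Error between $\mathbb R$Max and the two moduli).** *We have*
$$
\bigl\||f|-Mf\bigr\|_*\le9\gamma_q+\tfrac72\beta, \tag{6}
$$
$$
\|G-Mf\|_*\lesssim\Lambda. \tag{7}
$$

*Proof.* If $\beta\ge1$, Proposition 1 bounds the left side of (6) by $2+\beta\le3\beta$. If $\beta<1$, we apply Lemma 5 with $\Phi(z)=|z|-\Theta(z)$ and $L=q$. By Lemma 3(c), $\|\Phi\circ f\|_*\le9\gamma_q+2\beta$. Then (5) and $\|O\|_*\le3\beta/2$ give (6).

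To prove (7), we first establish an intermediate bound. For each $S$, let $\mathbf r^S\in\{0,\dots,q\}^2$ satisfy $\varepsilon r_j^S\le4$. We claim that
$$
\|G-Mf\|_*\lesssim\sum_S(1+\beta)^{|S|/2}\bigl(\gamma^\infty_{\mathbf r^S}+N_S(\mathbf r^S)+\varepsilon^2\bigr). \tag{8}
$$

Let $I_S$ be the set of points within $l^\infty$-distance $12/\varepsilon$ of $\{y\in Q:|y_j|=q\text{ for all }j\notin S\}$. It is a union of at most four rectangles. Their sides have length $2q+24/\varepsilon$ in the directions $j\in S$, and $24/\varepsilon$ in the others. By Lemmas 1 and 2,
$$
K_S:=\max_{|\nu|\le2}\varepsilon^{-|\nu|}[\partial^\nu g]_{I_S}\qquad\text{satisfies}\qquad\|K_S\|_*\lesssim(1+\beta)^{|S|/2}. \tag{9}
$$

Fix $x$. If $G(x)=0$, then $Mf(x)=0$, so assume $G(x)>0$. Choose $y\in Q$ such that $z:=x+y$ satisfies $|g(z)|=G(x)$. Put $S:=\{j:|y_j|<q\}$ and $\mathbf r:=\mathbf r^S$.

Write $g=e^{i\phi_0}(g_1+ig_2)$, where $\phi_0:=\angle g(z)$ and $g_1,g_2$ are real. Then $g_2(z)=0$ and $g_1(z)=G(x)$. Since $g_1\le|g|$, the point $z$ maximizes $g_1$ on $x+Q$. Hence $\partial_jg_1(z)=0$ for $j\in S$.

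Take a translate of $P_{\mathbf r}$ that lies in $P_q$ and contains a grid point nearest to $y$. By definition of $\gamma^\infty_{\mathbf r}$, it contains a point $p$ for which $\psi:=\phi_0+\langle\omega,x+p\rangle$ satisfies $\sigma(\psi)\le\gamma^\infty_{\mathbf r}$. The vector $w:=p-y$ satisfies $|w_j|\le2r_j$ for $j\notin S$, and $|w_j|\le2r_j+1$ for $j\in S$. In particular $\varepsilon|w_j|\le12$, so the segment from $y$ to $p$ lies in $I_S$. Taylor's formula gives
$$
\begin{aligned}
0\le G(x)-Mf(x)&\le G(x)-\operatorname{Re}f(x+p)\\
&=g_1(z)-g_1(z+w)+g_1(z+w)\,\sigma(\psi)+g_2(z+w)\sin\psi\\
&\le K_S(x)\Bigl(\sum_{j\notin S}\varepsilon|w_j|+\tfrac12(\varepsilon\|w\|_1)^2+\sigma(\psi)+\varepsilon\|w\|_1\sqrt{2\sigma(\psi)}\Bigr)\\
&\lesssim K_S(x)\bigl(\gamma_{\mathbf r}^\infty+N_S(\mathbf r)+\varepsilon^2\bigr).
\end{aligned}
$$
The last step uses $2ab\le a^2+b^2$ and $(\varepsilon r_j)^2\le4\varepsilon r_j$. Bounding the result by its sum over all $S$ and using (9) proves (8).

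It remains to choose the $\mathbf r^S$. Note that $\varepsilon^2\lesssim\Lambda_S$ by Lemma 4.

Suppose $\beta\ge1$. For each $S$, let $\mathbf r$ be a minimizer for $\Lambda_S$. If $2\max_jr_j\le q$, take $\mathbf r^S=2\mathbf r$ and use Lemma 3(a). Otherwise $\Lambda_S\ge1/4$, and we take $\mathbf r^S=0$. In both cases $\gamma^\infty_{\mathbf r^S}+N_S(\mathbf r^S)+\varepsilon^2\lesssim\Lambda_S$, which gives (7).

Suppose $\beta<1$, and let $\mathbf r$ be a minimizer for $\Lambda_\emptyset$. If $2\max_jr_j\le q$, take $\mathbf r^S=2\mathbf r$ for all $S$. Since $N_S(2\mathbf r)\le8N_\emptyset(\mathbf r)$, Lemma 3(a) and (8) give (7). Otherwise $\gamma_q+\beta\le2\Lambda_\emptyset$, and (7) follows from (6) and $\|G-|f|\|_*\le\|O\|_*\le3\beta/2$. ∎

## 4 Shift Invariance of $\mathbb R$Max Outputs

We now state the main results, starting with the upper bounds.

**Theorem 2 (Shift invariance of $\mathbb R$Max).** *There is an absolute constant $C$ such that, for every $W\in\mathcal J(\theta,\kappa)$, every image $X$ and every $u\in\mathbb R^2$,*
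$$
R(X,u)\le18\gamma_q+7\beta+\alpha, \tag{10}
$$
$$
R(X,u)\le C\Lambda+\sqrt{2(1+\beta)}\,\alpha, \tag{11}
$$
$$
R(X,u)\le C\,|\langle\theta,u\rangle|\sqrt{(1+\beta)\Lambda}+(1+\beta)\,\alpha. \tag{12}
$$

*Proof.* See Appendix A.6. ∎

Unlike (1), the bound (12) vanishes with $u$. It also accounts for the high stability that Leterme et al. observed experimentally for shifts orthogonal to $\theta$.

A lower bound in terms of $\kappa$ requires that the filter use its bandwidth. We call $W\in\mathcal J(\theta,\kappa)$ *nondegenerate* if $\widehat W\ne0$ almost everywhere on $B_\infty(\theta,\kappa/2)$ and $\|\theta\|_\infty\ge\pi/(2m)$. The latter condition says that $\theta$ reaches the Nyquist frequency of the output grid, so that aliasing occurs. Define
$$
\mathcal R(\rho):=\sup_X\ \sup_{\|u\|_\infty\le\rho}R(X,u),
$$
where $X$ ranges over finitely supported images.

**Theorem 3 (Sharp order of shift invariance).** *Let $W\in\mathcal J(\theta,\kappa)$ be nondegenerate. For every $q\ge1$ and every $\rho$ with $1/\|\theta\|_\infty\le\rho\le\pi/\kappa$,*
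$$
\mathcal R(\rho)\asymp\Lambda+\sqrt{1+\beta}\;\kappa\rho .
$$
*The constants do not depend on $W,\theta,\kappa,m,q$ or $\rho$. In particular, if $\beta\le1$,*
$$
\mathcal R(\rho)\asymp\min_{0\le r\le q}(\gamma_r+rm\kappa)+\kappa\rho .
$$

*Proof.* See Appendix A.7. ∎

**Remark 1.** The value $\rho=m$ is always allowed.

**Remark 2.** Bound (1) suggests a tradeoff in $q$, because $\gamma_q$ decreases while $\beta$ increases. By Theorem 3, as long as $\beta\le1$, enlarging the grid cannot increase $\mathcal R(\rho)$ by more than a constant factor.

For a fixed grid and a fixed shift, the leading term can be computed exactly. Let
$$
\Gamma:=\|d_q(\cdot-\langle\theta,u\rangle)-d_q\|_\mu .
$$
Since $d_q\ge0$, we have $\Gamma\le\sqrt2\,\gamma_q$.

**Theorem 4 (Exact leading term).**

*(a) If $X$ is a random image satisfying Hypotheses 2 and 3, then*
$$
\bigl|(\mathbb E\,R(X,u)^2)^{1/2}-\Gamma\bigr|\le2\beta+\beta^2+\alpha .
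$$
*If Hypothesis 1 also holds for $X$ and $\mathcal T_uX$, as the proof of (1) requires, then the term $\beta^2$ can be deleted.*

*(b) Fix $m,q,u$ and $\theta\notin\pi\mathbb Q^2$. As $\kappa\to0$, $R(X,u)$ tends to $\Gamma$, uniformly over all $W\in\mathcal J(\theta,\kappa)$ and all images $X$.*

*Proof.* See Appendix A.8. ∎

## 5 Adaptation to Multichannel Convolution Operators

With $K$ input channels, $X*\overline W$ is replaced by $\sum_{k=0}^{K-1}X_k*\overline W_k$ in all definitions. Leterme et al. (2022, Hypothesis 4) assume that the $W_k$ are real multiples of a single filter. A common Fourier window is enough.

**Corollary 1.** *If $W_k\in\mathcal J(\theta,\kappa)$ for all $k$, then Theorems 2 and 4 hold for the multichannel operators. If one of the $W_k$ is nondegenerate, then Theorem 3 holds as well.*

*Proof.* The envelope of the sum belongs to $\mathcal V$, so (2) and the arguments based on it are unchanged. For the lower bound, use images supported on the nondegenerate channel. ∎

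**Remark 3.** Adding a bias and a ReLU cannot increase the numerator of $R$, since this map is 1-Lipschitz and commutes with max pooling. The upper bounds therefore also cover such layers.

## 6 A Case Study: Typical Frequencies

We now evaluate Theorem 3 for shifts of at most one stride. Let
$$
\Lambda_\star:=q^{-4}+\varepsilon^{4/5}+q^{1/2}\varepsilon^{3/2}+q\,\varepsilon^{7/3}.
$$

**Corollary 2 (Optimal and typical rates).** *Every nondegenerate filter satisfies $\mathcal R(m)\gtrsim\Lambda_\star$. Conversely, fix $m,q,\kappa$ and $0<\delta<1$. For $\theta$ outside a subset of $[-\pi,\pi]^2$ of relative measure at most $\delta$, every nonzero $W\in\mathcal J(\theta,\kappa)$ satisfies $\mathcal R(m)\lesssim\delta^{-2}\Lambda_\star$.*

*Proof.* See Appendix A.9. ∎

For $\varepsilon\le1$ and typical frequencies, there are four regimes.

| Half-size $q$ | Order of $\mathcal R(m)$ | Order of the bound (1) |
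|---|---|---|
| $1\le q\le\varepsilon^{-1/5}$ | $q^{-4}$ | $q^{-4}$ |
| $\varepsilon^{-1/5}\le q\le\varepsilon^{-7/5}$ | $\varepsilon^{4/5}$ | $q\varepsilon$ |
| $\varepsilon^{-7/5}\le q\le\varepsilon^{-5/3}$ | $q^{1/2}\varepsilon^{3/2}$ | $q\varepsilon$ |
| $q\ge\varepsilon^{-5/3}$ | $q\varepsilon^{7/3}$ | $q\varepsilon$ |

For the same shifts, the relative error of $\mathbb C$Mod is at most $\varepsilon$ (Leterme et al., 2022, Theorem 1). The worst case of $\mathbb R$Max is thus larger by a factor of order at least $\varepsilon^{-1/5}$, for every grid size and every nondegenerate filter. At typical frequencies, the same gap appears for a shift by one pixel as soon as $m\ge2$.

**Proposition 2.** *Fix $m,q,\kappa$, $0<\delta<1$, and $u\in\mathbb Z^2\setminus m\mathbb Z^2$ with $\|u\|_\infty\le m$. For $\theta$ outside a set of relative measure at most $\delta$, every nondegenerate $W\in\mathcal J(\theta,\kappa)$ satisfies*
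$$
\sup_XR(X,u)\ge c_\delta\,(q^{-4}+\varepsilon^{4/5}),
$$
*where $c_\delta>0$ depends only on $\delta$.*

*Proof.* See Appendix A.10. ∎

## 7 Conclusion

The shift invariance provided by max pooling after a Gabor-like filter requires no statistical model of the image. Its worst case is governed by the quantity (3), and its best rate in the bandwidth has exponent $4/5$. This gives a quantitative reason to prefer the complex modulus when stability matters.

Our analysis has two limitations. Like (1), it concerns exactly band-limited filters. Moreover, the absolute constants have not been optimized, so the upper bounds are numerically informative only when $m\kappa$ is small.

## A Appendix – Proofs

### A.1 Proof of Lemma 2

Put $b:=\varepsilon/2$, and let $\varphi$ be $C^1$ on an interval $[s_0,s_1]$ of length $\ell$. Integrating $(|\varphi|^2)'$ from each endpoint and averaging the two results gives
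$$
\max|\varphi|^2\le\frac{|\varphi(s_0)|^2+|\varphi(s_1)|^2}2+\int_{s_0}^{s_1}|\varphi\varphi'| .
$$
Moreover, $|\varphi\varphi'|\le\frac b2(|\varphi|^2+|\varphi'/b|^2)$. Hence
$$
\max|\varphi|^2\le\sum_{k=0}^1\int|b^{-k}\varphi^{(k)}|^2\,d\nu_k,
$$
where the positive measures $\nu_0,\nu_1$ depend only on $b$ and the interval, and have combined mass $1+b\ell$. Applying this in each variable yields
$$
[h]_I(x)^2\le\sum_{k,l=0}^1\iint\bigl|b^{-k-l}\partial_1^k\partial_2^lh(x+y)\bigr|^2\,d\nu_k^{(1)}(y_1)\,d\nu_l^{(2)}(y_2).
$$
Sum over $x\in a+2\mathbb Z^2$. By Lemma 1, each summed integrand is at most $\|h\|_*^2$. ∎

### A.2 Proof of Proposition 1

The first bound is Lemma 2 with $I=Q$. For the second, integration along the segment from $x$ to $x+y$ gives
$$
O\le q\int_0^1\bigl([\partial_1g]_{sQ}+[\partial_2g]_{sQ}\bigr)\,ds .
$$
By Lemmas 1 and 2, $\|O\|_*\le q\varepsilon\int_0^1(1+s\beta)\,ds=\beta+\beta^2/2$.

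For the third bound, translation invariance and the triangle inequality reduce the problem to a shift along one axis, say $v=(v_1,0)$ with $v_1>0$. Set
$$
J_\pm:=\int_0^{v_1}[\partial_1g]_{\{\pm q+s\}\times[-q,q]}\,ds .
$$
A point of $x+v+Q$ outside $x+Q$ can be moved horizontally to the right side of $x+Q$. This gives $G(x+v)-G(x)\le J_+(x)$. Likewise, moving points of $x+Q$ outside $x+v+Q$ to the left side of $x+v+Q$ gives $G(x)-G(x+v)\le J_-(x)$.

Thus $|G(\cdot+v)-G|^2\le J_+^2+J_-^2$. Lemmas 1 and 2 give $\|J_\pm\|_*\le\sqrt{1+\beta}\,\varepsilon v_1/2$, which completes the proof. ∎

### A.3 Proof of Lemma 3

(a) Let $A:=\{d_{\mathbf r}\le\lambda\}$. For any $\phi$, the sets $A$ and $\phi-A$ intersect, so $\phi=\phi_1+\phi_2$ with $\phi_1,\phi_2\in A$. Subadditivity of $\sqrt\sigma$ gives $\sqrt{d_{2\mathbf r}(\phi)}\le2\sqrt\lambda$. By Chebyshev's inequality, we may take $\lambda=2\gamma_{\mathbf r}$.

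(b) Let $n:=\#P_{\mathbf r}$. The points within distance $\pi/(2n)$ of some $-\langle\omega,p\rangle$, with $p\in P_{\mathbf r}$, have measure at most $1/2$. Elsewhere, $d_{\mathbf r}\ge1/(2n^2)$.

(c) Let $h:=\sqrt{d_q}$, so that $\|h\|_{L^4(\mu)}=\sqrt{\gamma_q}$. Given $\psi$, choose $p\in P_q$ attaining the minimum in $d_q(\phi-\psi)$. Subadditivity gives
$$
h(\phi+\langle\omega,k\rangle)\le h(\psi+\langle\omega,k-p\rangle)+h(\phi-\psi).
$$
Since $D_q-p\subset P_{2q}$, Minkowski's inequality yields
$$
\Bigl(\frac1{\#D_q}\sum_{k\in D_q}h(\phi+\langle\omega,k\rangle)^4\Bigr)^{1/4}\le\Bigl(\frac1{\#D_q}\sum_{k\in P_{2q}}h(\psi+\langle\omega,k\rangle)^4\Bigr)^{1/4}+h(\phi-\psi).
$$
Take the $L^4(\mu)$ norm in $\psi$. As $\#P_{2q}/\#D_q=(4q+1)^2/(q+1)^2\le16$, the left side is at most $3\sqrt{\gamma_q}$. ∎

### A.4 Proof of Lemma 4

Taking $\mathbf r=0$ gives $\Lambda_S\le2$, so every minimizer satisfies $\varepsilon r_j\le2$. Lemma 3(b) gives $\Lambda_\emptyset\ge\gamma_q\gtrsim q^{-4}$.

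Let $\lambda_0:=\varepsilon^{4/(5-|S|)}$, and suppose that $N_S(\mathbf r)\le\lambda_0$. The coordinates of $\mathbf r$ are then bounded as follows:

- if $S=\emptyset$, both are at most $\varepsilon^{-1/5}$;
- if $|S|=1$, one is at most $1$ and the other at most $\varepsilon^{-1/2}$;
- if $|S|=2$, both are at most $\varepsilon^{-1/3}$.

Since $\varepsilon\le\pi$, each case gives $\#P_{\mathbf r}\lesssim\lambda_0^{-1/2}$. Hence $\gamma_{\mathbf r}\gtrsim\lambda_0$ by Lemma 3(b). This proves $\Lambda_S\gtrsim\lambda_0$.

Testing $\Lambda_S$ with a minimizer for $\Lambda_\emptyset$ gives $\Lambda_S\le2\Lambda_\emptyset$. Thus $\Lambda_\emptyset\le\Lambda\le7\Lambda_\emptyset$ when $\beta\le1$. The last comparison in (4) follows by replacing both coordinates of $\mathbf r$ by their maximum. ∎

### A.5 Proof of Lemma 5

Let $a':=a+(L,L)$. For every $k\in D_L$, we have $a'+k\in a+2\mathbb Z^2$. Therefore
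$$
\|\Phi\circ f\|_{(a)}=\Bigl(\frac1{\#D_L}\sum_{k\in D_L}\ \sum_{x\in a'+2\mathbb Z^2}\Phi(f(x+k))^2\Bigr)^{1/2}.
$$
By Lemma 1, $\|f(\cdot+k)-e^{i\langle\omega,k\rangle}f\|_*\le L\varepsilon$. Replacing $f(x+k)$ by $e^{i\langle\omega,k\rangle}f(x)$ thus changes the right side by at most $2L\varepsilon$. By homogeneity, the square of the new expression is $\sum_x|f(x)|^2A_L(\angle f(x))^2$. The weights $|f(x)|^2$ sum to one, which proves both bounds. ∎

### A.6 Proof of Theorem 2

In (2), replace both occurrences of $Mf$ by $|f|=|g|$. Then (6) and Lemma 1 give (10). Replacing them by $G$ instead, (7) and Proposition 1 give (11).

For (12), let $H_x(\phi):=M(e^{i\phi}f)(x)$. This is a maximum of finitely many sinusoids with amplitudes at most $G(x)$. Hence, for almost every $\phi$,
$$
H_x'(\phi)^2\le G(x)^2-H_x(\phi)^2\le2G(x)\bigl(G(x)-H_x(\phi)\bigr).
$$
Sum over $x\in2\mathbb Z^2$, and use the Cauchy–Schwarz inequality together with (7) for $e^{i\phi}f$. This gives $\sum_xH_x'(\phi)^2\lesssim(1+\beta)\Lambda$. Integrating in $\phi$, we obtain
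$$
\sum_x|H_x(-t)-H_x(0)|^2\lesssim t^2(1+\beta)\Lambda .
$$
Finally, $H_x(0)=Mf(x)$ and $|Mf(x-v)-H_x(-t)|\le[g(\cdot-v)-g]_Q(x)$. By Lemmas 1 and 2, this last function has norm at most $(1+\beta)\alpha$. ∎

### A.7 Proof of Theorem 3

The upper bound is (11), since $\alpha\le\kappa\rho$. The last assertion of the theorem follows from the first and (4). For the lower bound, we first show that the loss incurred by max pooling fluctuates, as a function of the phase, by an amount comparable to its size.

**Lemma 6.** *Let $\Pi$ be an integer translate of $P_q$ containing $0$. Assume that $S=\emptyset$ or $\beta\ge1$, and set*
$$
V(\phi):=\min_{w\in\Pi}\bigl(N_S(w)+\sigma(\phi+\langle\omega,w\rangle)\bigr). \tag{13}
$$
*If a measurable function $E$ satisfies $E\asymp V$ pointwise, then $(\operatorname{Var}_\mu E)^{1/2}\gtrsim\|E\|_\mu\gtrsim\Lambda_S$.*

*Proof.* Let $\lambda:=\|V\|_\mu>0$. Write $N_S(w)=n_1(w_1)+n_2(w_2)$, and let $s_j$ be the largest integer with $n_j(s_j)\le2\lambda$. Write $J:=\{\sigma\le2\lambda\}=[-\psi_0,\psi_0]$ with $\psi_0\le\pi$, so that $\psi_0^2\le\pi^2\lambda$. The set $A:=\{V\le2\lambda\}$ has measure at least $3/4$, and
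$$
A\subset\bigcup_{w\in\Pi\cap P_{\mathbf s}}\bigl(J-\langle\omega,w\rangle\bigr). \tag{14}
$$

We first show that $\Lambda_S\lesssim\lambda$. By (14) and Lemma 3(a), $\gamma_{2\mathbf s}\le8\lambda$. If $2\max_js_j\le q$, then $\Lambda_S\le\gamma_{2\mathbf s}+N_S(2\mathbf s)\le24\lambda$. Otherwise $n_j(q)\le8\lambda$ for some $j$, and there are two cases.

- If $\beta\ge1$, then $\lambda\ge1/8\ge\Lambda_S/16$.
- If $S=\emptyset$, then $\beta\le8\lambda$. Also $\gamma_q\le\lambda$, because $V$ dominates a translate of $d_q$. Hence $\Lambda_\emptyset\le\gamma_q+2\beta\le17\lambda$.

Next, we show that $V$ is often much smaller than $\lambda$. Fix an integer $k\ge1$, and let
$$
\Pi':=\Pi\cap P_{(\lfloor s_1/k\rfloor,\lfloor s_2/k\rfloor)},\qquad J':=[-\psi_0/k,\psi_0/k].
$$
We have $N_S\le4\lambda/k$ on $\Pi'$ and $\sigma\le5\lambda/k$ on $J'$. Thus $V\le9\lambda/k$ on $A':=\bigcup_{w\in\Pi'}(J'-\langle\omega,w\rangle)$.

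Each side of $\Pi\cap P_{\mathbf s}$ has the form $\{-a,\dots,a'\}$ with $a,a'\ge0$. The corresponding side of $\Pi'$ has at least $\lfloor\max(a,a')/k\rfloor+1\ge(a+a'+1)/(2k)$ points. So $(2k)^2$ translates of $\Pi'$ cover $\Pi\cap P_{\mathbf s}$, and $k$ translates of $J'$ cover $J$. By (14), $4k^3$ translates of $A'$ cover $A$. Therefore $\mu(A')\ge3/(16k^3)$.

Finally, suppose $c_1V\le E\le C_1V$, and take $k:=\lceil36C_1/c_1\rceil$. Then $E\le c_1\lambda/4$ on $A'$. If the mean of $E$ exceeds $c_1\lambda/2$, its variance is at least $\mu(A')(c_1\lambda/4)^2$. Otherwise its variance is at least $\frac34c_1^2\lambda^2$, because $\|E\|_\mu\ge c_1\lambda$. ∎

**Step 1: Every envelope is a limit of envelopes of images.** Let $0\ne g\in\mathcal V$. It corresponds, as in Section 2.3, to some $\widehat Y\in L^2$ supported in $B_\infty(-\theta,\kappa/2)$. This square meets its opposite in a null set, because $\|\theta\|_\infty\ge\kappa/2$. Define $\Xi(\xi):=\widehat Y(\xi)/\widehat W(-\xi)$ on it, extend $\Xi$ to the opposite square by Hermitian symmetry, and set $\Xi=0$ elsewhere.

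Then $\Xi$ is square-integrable for the finite symmetric measure $(|\widehat W(\xi)|^2+|\widehat W(-\xi)|^2)\,d\xi$. Trigonometric polynomials are dense in this $L^2$ space. By Hermitian symmetrization, those approximating $\Xi$ can be chosen with real coefficients. They define finitely supported images whose envelopes converge to $g$ in $L^2$.

By Lemma 2, $\|Mf-M\tilde f\|_*\le(1+\beta)\|g-\tilde g\|_*$ for any two envelopes. So the quotient (2) is continuous in $g$, and we may test it on any nonzero $g\in\mathcal V$.

**Step 2: The test signals.** Let $\eta:=c_0\varepsilon$, where $c_0\le1/100$ will be fixed in Step 4. Until then, implied constants do not depend on $c_0$. A prime on $N_S$, $\Lambda_S$ or $\Lambda$ means that $\varepsilon$ is replaced by $\eta$, and $\beta$ by $q\eta$. Put $\tau:=\rho/m$, so that $\eta\tau\le c_0\pi<1/4$. Define
$$
\chi(s):=(\sin s/s)^2,\qquad g(y):=\chi(\eta y_1)\chi(\eta y_2).
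$$
Then $g\in\mathcal V$ and $\|g\|_*\asymp1/\eta$. For $x\in2\mathbb Z^2$, let
$$
H_x^v(\phi):=\max_{y\in x+P_q}g(y-v)\cos(\phi+\langle\omega,y\rangle),\qquad H_x:=H_x^0 .
$$
For the envelope $e^{i\phi}g$, we have $Mf(x-v)=H^v_x(\phi-t)$ with $t=\langle\omega,v\rangle$. Averaging the square of (2) over $\phi$ gives
$$
\sup_XR(X,mv)^2\gtrsim\eta^2\sum_{x\in2\mathbb Z^2}\|H_x^v(\cdot-t)-H_x\|_\mu^2 . \tag{15}
$$
Since $\chi$ and $\chi'$ are bounded, we also have
$$
|H_x^v-H_x|\lesssim\eta\|v\|_\infty . \tag{16}
$$

Let $\Omega_S$ be the set of $x\in2\mathbb Z^2$ such that $|x_j|\le q$ for $j\in S$, and $\frac12\le\eta(x_j-q)\le1$ for $j\notin S$. Then
$$
\eta^2\,\#\Omega_S\asymp(q\eta)^{|S|}. \tag{17}
$$
For $x\in\Omega_S$, define $y^\circ\in x+P_q$ by $y_j^\circ:=0$ for $j\in S$, and $y^\circ_j:=x_j-q$ otherwise. Then $g(y^\circ)\ge\sin^41>1/2$. Put $\Pi:=x-y^\circ+P_q$, and note that $w_j\ge0$ whenever $w\in\Pi$ and $j\notin S$.

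We have $1-\chi(s)\asymp\min(1,s^2)$. Moreover, $1-\chi(a+s)/\chi(a)\asymp\min(1,s)$ for $a\in[\frac12,1]$ and $s\ge0$, since $\chi'<0$ on $[\frac12,2]$ and $\chi\le\frac14$ beyond $2$. As $1-bb'\asymp(1-b)+(1-b')$ for $b,b'\in[0,1]$, it follows that
$$
g(y^\circ)-g(y^\circ+w)\asymp\min(1,N'_S(w))\qquad(w\in\Pi).
$$
For $y\in x+P_q$, either $g(y)\ge\frac14$ or $g(y^\circ)-g(y)\ge\frac14$. Hence
$$
g(y^\circ)-g(y)\cos\psi\asymp g(y^\circ)-g(y)+\sigma(\psi).
$$
Minimizing over $y$, we obtain
$$
E_x(\phi):=g(y^\circ)-H_x(\phi)\asymp V(\phi+\langle\omega,y^\circ\rangle), \tag{18}
$$
where $V$ is given by (13) with $N_S'$. The truncation of $N_S'$ at $1$ costs only a factor of $2$, because $V\le2$.

**Step 3: The contribution of the envelope.** Take $v=(\tau,0)$ and $x\in\Omega_\emptyset\cup\Omega_{\{2\}}$. Suppose $H_x(\phi)\ge\frac14$. A maximizing point $y$ then has $g(y)\ge\frac14$, so $\frac12\le\eta y_1\le2$. On $[\frac14,2]$ we have
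$$
(\log\chi)'(s)=2(\cot s-1/s)\le-2s/3\le-1/6 .
$$
Thus $g(y-v)\ge(1+\eta\tau/6)g(y)$, and $H^v_x(\phi)\ge H_x(\phi)+\eta\tau/24$.

Let $F(s):=\max(s-\frac14,0)$. We have shown that, for all $\phi$,
$$
F(H_x^v)\ge F(H_x)+\tfrac{\eta\tau}{24}\,\mathbf 1_{\{H_x\ge1/4\}} .
$$
The set $\{H_x\ge\frac14\}$ has measure at least $1/3$, because $g(y^\circ)>\frac12$. Since $F$ is 1-Lipschitz and $\mu$ is rotation invariant, integration gives $\|H^v_x(\cdot-t)-H_x\|_\mu\ge\eta\tau/72$. By (15) and (17),
$$
\mathcal R(\rho)\gtrsim\sqrt{1+q\eta}\;\eta\tau . \tag{19}
$$

**Step 4: The contribution of the phase.** Fix $S$, and assume that $S=\emptyset$ or $q\eta\ge1$. Choose an axis $j$ with $|\omega_j|=\|\omega\|_\infty$. For $|t|\le\pi/4$, let $v_t$ be the vector along this axis with $\langle\omega,v_t\rangle=t$. The assumptions on $\theta$ and $\rho$ give $\|v_t\|_\infty\le\min(1,\tau)$. For a family of functions $Z_{x,t}$ on $\mathbb T$, define the norm
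$$
\mathcal N(Z_{x,t}):=\Bigl(\eta^2\sum_{x\in\Omega_S}\frac2\pi\int_{-\pi/4}^{\pi/4}\|Z_{x,t}\|_\mu^2\,dt\Bigr)^{1/2}.
$$

The average of $\|H_x(\cdot-4t)-H_x\|_\mu^2$ over $|t|\le\pi/4$ equals $2\operatorname{Var}_\mu E_x$. Also, $\|H_x(\cdot-4t)-H_x\|_\mu\le4\|H_x(\cdot-t)-H_x\|_\mu$. Lemma 6, applied with $\eta$ in place of $\varepsilon$, together with (17) and (18), therefore gives
$$
\mathcal N\bigl(H_x(\cdot-t)-H_x\bigr)\gtrsim\mathcal N(E_x)\gtrsim(q\eta)^{|S|/2}\Lambda_S' .
$$
By (15) and the triangle inequality,
$$
\mathcal N(E_x)\lesssim\mathcal R(\rho)+\mathcal N(H^{v_t}_x-H_x). \tag{20}
$$

If $|S|\le1$, then (16), (17) and (19) show that the last term is $\lesssim(q\eta)^{|S|/2}\eta\tau\lesssim\mathcal R(\rho)$.

If $S=\{1,2\}$, then $g(y^\circ)=1$. Using $|\chi'|\lesssim\sqrt{1-\chi}$, $|\chi''|\lesssim1$ and $\|v_t\|_\infty\le1$, we get
$$
|g(y-v_t)-g(y)|\le C\eta\sqrt{1-g(y)}+C\eta^2\le\eta^{1/3}(1-g(y))+C'\eta^{5/3}.
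$$
Since $1-g(y)\le1-g(y)\cos\psi$, the number $1-g(y-v_t)\cos\psi$ lies between the two values $(1\pm\eta^{1/3})(1-g(y)\cos\psi)\pm C'\eta^{5/3}$. Minimizing over $y$ yields
$$
|H_x^{v_t}-H_x|\le\eta^{1/3}E_x+C'\eta^{5/3}.
$$
Lemmas 4 and 6 give $\|E_x\|_\mu\gtrsim\eta^{4/3}$. Thus the last term of (20) is $\lesssim\eta^{1/3}\mathcal N(E_x)$. As $\eta\le\pi c_0$, we can fix the absolute constant $c_0$ so small that this term is absorbed by the left side.

In all cases considered, $(q\eta)^{|S|/2}\Lambda'_S\lesssim\mathcal R(\rho)$. If $q\eta\ge1$ this covers every $S$, and if $q\eta<1$ the case $S=\emptyset$ suffices by (4). Hence $\Lambda'\lesssim\mathcal R(\rho)$. Finally, $\Lambda'\ge c_0^3\Lambda$, and the right side of (19) is at least $c_0^{3/2}\sqrt{1+\beta}\,\kappa\rho$. ∎

### A.8 Proof of Theorem 4

Let $\Phi(z):=\Theta(e^{-it}z)-\Theta(z)$. It satisfies the assumptions of Lemma 5, and $\int\Phi(e^{i\phi})^2\,d\mu=\Gamma^2$. By Lemma 1, $\|f(\cdot-v)-e^{-it}f\|_*\le\alpha$. Hence
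$$
\bigl|R(X,u)-\|\Phi\circ f\|_{(0)}\bigr|\le\|Mf-\Theta\circ f\|_{(0)}+\|Mf-\Theta\circ f\|_{(-v)}+\alpha\le2\beta+\beta^2+\alpha, \tag{21}
$$
by (5) and Proposition 1.

Under their Hypothesis 1, Leterme et al. (2022, proof of Proposition 5) show that $\|Mf-\Theta\circ f\|_{(0)}\le\beta$. Applying this to $X$ and $\mathcal T_uX$ removes $\beta^2$ from (21).

(a) We have $\|\Phi\circ f\|_{(0)}^2=\sum_{x\in2\mathbb Z^2}|f(x)|^2\,\Phi(e^{i\angle f(x)})^2$. The normalized weights $|f(x)|^2$ sum to one and are functions of the moduli of the filtered image. By Hypotheses 2 and 3, each phase is uniform and independent of these weights. Thus $\mathbb E\|\Phi\circ f\|_{(0)}^2=\Gamma^2$, and Minkowski's inequality applied to (21) concludes.

(b) At least one of the numbers $\omega_j/\pi$ is irrational. By Weyl's equidistribution theorem, the averages of a continuous function along the rotation by $2\omega_j$ converge uniformly to its mean. Hence $A_L\to\Gamma$ uniformly, and $A_L$ depends on none of $\kappa$, $W$ and $X$. Lemma 5 and (21) give
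$$
|R(X,u)-\Gamma|\le\max|A_L-\Gamma|+2L\varepsilon+2\beta+\beta^2+\alpha .
$$
Let $\kappa\to0$, and then $L\to\infty$. ∎

### A.9 Proof of Corollary 2

Lemma 4 and (3) give $\Lambda\gtrsim\Lambda_\star$, so the lower bound follows from Theorem 3.

For the upper bound, let $\theta$ be uniform on $[-\pi,\pi]^2$, so that $\omega$ is uniform on $\mathbb T^2$. We claim that, for each $\mathbf r$, with probability at least $1-\delta/4$,
$$
\gamma_{\mathbf r}\lesssim(\delta\,\#P_{\mathbf r})^{-2}. \tag{22}
$$
Let $s_j:=\lfloor r_j/2\rfloor$, $n:=\#P_{\mathbf s}\ge\#P_{\mathbf r}/9$ and $a:=8\pi/(n\delta)$. If $a>\pi$, the claim is trivial. Otherwise, let $\phi$ be uniform on $\mathbb T$ and independent of $\omega$. The phases $\phi+\langle\omega,p\rangle$, for $p\in P_{\mathbf s}$, are uniform and pairwise independent.

The number $Z$ of these phases within distance $a$ of $0$ has mean $8/\delta$ and variance at most $8/\delta$. Hence $\mathbb P(Z=0)\le\delta/8$. By Markov's inequality, $\mu\{d_{\mathbf s}\le a^2/2\}>1/2$ with probability at least $1-\delta/4$ over $\omega$. Lemma 3(a) then gives $\gamma_{\mathbf r}\le\gamma^\infty_{2\mathbf s}\le2a^2$, which proves (22).

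Taking $r_1=r_2=\min(q,\lfloor\varepsilon^{-1/5}\rfloor)$ gives $\Lambda_\emptyset\lesssim\delta^{-2}(q^{-4}+\varepsilon^{4/5})$. By (4), this suffices when $\beta\le1$. When $\beta>1$, we also apply (22) to
$$
(\lfloor\varepsilon^{-1/2}\rfloor,0),\qquad(0,\lfloor\varepsilon^{-1/2}\rfloor),\qquad(\lfloor\varepsilon^{-1/3}\rfloor,\lfloor\varepsilon^{-1/3}\rfloor),
$$
whose coordinates are at most $q$. This gives $\Lambda_{\{1\}}+\Lambda_{\{2\}}\lesssim\delta^{-2}\varepsilon$ and $\Lambda_{\{1,2\}}\lesssim\delta^{-2}\varepsilon^{4/3}$.

So $\Lambda\lesssim\delta^{-2}\Lambda_\star$ with probability at least $1-\delta$. Since $\sqrt{1+\beta}\,\varepsilon\lesssim\Lambda_\star$, (11) concludes the proof. ∎

### A.10 Proof of Proposition 2

We use Steps 1 and 2 of Appendix A.7 with $S=\emptyset$, so that $\Pi=\{0,\dots,2q\}^2$. The constant $c_0$ will now depend on $\delta$. Let
$$
r:=\min(q,\lfloor\eta^{-1/5}\rfloor)\ge1,\qquad a:=\delta/(50r^2).
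$$
Then $\eta r\le r^{-4}$ and $\eta\le\eta^{1/5}r^{-4}$.

The set $\mathcal K:=(mP_{2r}\setminus\{0\})\cup(mP_{2r}-u)$ consists of at most $50r^2$ nonzero integer vectors. By a union bound, outside a set of $\theta$ of relative measure at most $\delta$,
$$
|\langle\theta,k\rangle|_{\mathbb T}\ge2a\qquad\text{for all }k\in\mathcal K. \tag{23}
$$

Fix such a $\theta$ and $0<\zeta<1$. Let $A$ be the set of $\phi$ such that $|\phi+\langle\omega,w\rangle|_{\mathbb T}\le\zeta a$ for some $w\in\{0,\dots,\lfloor\zeta r\rfloor\}^2$. By (23), these arcs are disjoint, so $\mu(A)\gtrsim\zeta^3\delta$. For $\phi\in A$, with corresponding point $w$,
$$
V(\phi)\le2\zeta\eta r+(\zeta a)^2/2\le3\zeta r^{-4}.
$$

Now let $w'\in\Pi$. If $\|w'\|_\infty\le2r$, then $m(w'-w)-u\in\mathcal K$, and (23) gives $|\phi-t+\langle\omega,w'\rangle|_{\mathbb T}\ge a$. If $\|w'\|_\infty>2r$, then $r<q$, so $2r>\eta^{-1/5}$ and $N'_\emptyset(w')\ge2r\eta\ge(2r)^{-4}$. Together these bounds give $V(\phi-t)\gtrsim\delta^2r^{-4}$.

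Take $\zeta$ to be a small absolute multiple of $\delta^2$. By (18), for each $x\in\Omega_\emptyset$, we have $|H_x(\cdot-t)-H_x|\gtrsim\delta^2r^{-4}$ on a translate of $A$. Since $\|v\|_\infty\le1$, (16) gives $|H_x^v-H_x|\lesssim\eta^{1/5}r^{-4}$. This error is absorbed once $c_0$ is small enough in terms of $\delta$.

By (15) and (17), $\sup_XR(X,u)\ge c'_\delta r^{-4}$. Finally, $r^{-4}\ge\max(q^{-4},(c_0\varepsilon)^{4/5})$, which proves the proposition. ∎
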